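\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\ZP}{\mathbb{Z}_P}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{The price of nesting in tube-based distributed MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nested distributed model predictive control splits the coupling
disturbance into Minkowski summands, gives each summand its own
controller, and adds the inputs. We compare the constraint margin of
the best such superposition with that of the best single robust
control invariant set, when each disturbance is an arbitrary sequence
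in its summand. For any given summands, the worst ratio over linear
plants is an explicit geometric constant, even if the nested
controllers are nonlinear and know the whole future of their own
disturbances. The constant equals one exactly when the summands are
homothetic. For $L$ symmetric summands, $n$ states and general convex
constraints, the worst ratio is exactly $\min\{n,L\}$. For asymmetric
summands it is $L$ already with three states. We also characterize
the scaling constants that local tube margins guarantee in a network,
where the loss is unbounded even for three subsystems.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Tube-based model predictive control (MPC) reserves part of the
constraint set for a controller that rejects
disturbances~\citep{MSR05}. In a network of dynamically coupled
subsystems, the disturbances are the interactions, and tubes give
distributed controllers that need no
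iteration~\citep{FS12,RF12}. The size of the reserved margin matters,
because only the remainder is available for steering the subsystem.

The nested scheme of \citet{BHT16} divides disturbance rejection
between two controllers. The interaction set is written as
$\W=\bar\W\oplus\hat\W$. An ancillary MPC controller handles the part
$\bar\W$ announced in the neighbours' plans, an invariance-inducing law
handles the unplanned part $\hat\W$, and their inputs are added. The
design rests on the robust control invariant (RCI) polytopes of
\citet{RKM07}, which are sums of linear images of $\W$ and therefore
split along every summand. The best RCI set need not have this form.
Does it split too? If not, how much margin does the division of labour
cost, however well the two controllers are designed?

Superposition is common in robust MPC. \citet{SLPE21} treat large and
small disturbances with separate controllers, and parameterized tube
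MPC~\citep{RKC12} adds one partial control for each time step.
\citet{VMH22} give a four-state example in which the fully
parameterized version is strictly conservative. More is known about
affine policies: they can be suboptimal for peak-to-peak
control~\citep{Sto95}, and in a class of two-stage problems their
worst-case loss is about the square root of the
dimension~\citep{BG12}. Such lower bounds do not carry over to nested
controllers, which form a larger class and may also benefit from
preview~\citep{BT18,LO23}. To our knowledge, the loss caused by
superposition itself has not been determined.

In this paper we determine its worst case exactly, for any number of
controllers and any summands (Theorem~\ref{thm:main}). In the worst
case, nothing improves on giving each summand a scaled copy of the
single tube. For the split of \citet{BHT16}, the factor is at most
$1+\alpha_{\max}-\alpha_{\min}$, where the $\alpha$'s are the
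neighbours' constraint scalings, with equality when the couplings act
in independent directions. We then find the dependence on the state
dimension (Theorem~\ref{thm:dim}) and the way the loss accumulates in
a network (Theorem~\ref{thm:net}). All results concern robust
constraint satisfaction, with interactions modelled as arbitrary
sequences in their bounding sets, as is usual in tube design.

Section~\ref{sec:problem} defines the two margins, and
Section~\ref{sec:price} finds their worst ratio.
Sections~\ref{sec:dim} and~\ref{sec:net} treat the state dimension and
networks. Section~\ref{sec:example} solves a small example by hand.

\emph{Notation:} The symbol $\oplus$ denotes Minkowski addition. We
call a compact convex set a \emph{C-set} if it contains $0$, a
\emph{PC-set} if $0$ is an interior point, and \emph{symmetric} if it
equals its negative. The support function is
$h_\V(y)=\max_{v\in\V}y^\top v$; it is additive under $\oplus$. The
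unit vectors are $\mb e_j$, and $1_I$ is the indicator of $I$. A
function $g$ on $\ZP$, the integers modulo $P$, is identified with a
$P$-periodic sequence. Its mean is $\av g$, and
$g_\pm=\max\{\pm g,0\}$. For any sequence,
$M_T(g)=T^{-1}\sum_{k=0}^{T-1}g(k)$.

\section{Problem statement}\label{sec:problem}

The error between the true and nominal states of a subsystem obeys
\begin{equation}\label{eq:plant}
e^+=Ae+Bf+Cw,\qquad e(0)=0,
\end{equation}
with state $e\in\Reals^n$, corrective input $f\in\Reals^m$ and
disturbance $w\in\Reals^d$. The disturbance is a sum
$w=w_1+\dots+w_L$, where $w_l\in\W_l$. We write
$\W=\W_1\oplus\dots\oplus\W_L$. A \emph{plant} consists of $(A,B,C)$
and constraint sets $\X$ and $\U$.

\begin{assum}\label{ass:basic}
The pair $(A,B)$ is controllable, $\X$ and $\U$ are PC-sets, each
$\W_l$ is a C-set, and $C\W\ne\{0\}$.
\end{assum}

A set $\mc R\subseteq\X$ is RCI for $(\X,\U,\W)$ if each $e\in\mc R$
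has an input $\mu(e)\in\U$ such that $Ae+B\mu(e)+Cw\in\mc R$ for all
$w\in\W$.

\begin{defn}[Single-tube margin]
The number $\eta$ is the infimum of the $c>0$ for which some RCI set
for $(c\X,c\U,\W)$ contains the origin.
\end{defn}

\begin{defn}[Nested margin]
A \emph{nested controller} for $\W_1,\dots,\W_L$ consists of $L$ maps,
called \emph{layers}. Layer $\pi_l$ sends each infinite sequence
$\mb w_l$ in $\W_l$ to an input sequence, and the applied input is
\begin{equation*}
f(k)=\sum_{l=1}^L\pi_l(\mb w_l)(k).
\end{equation*}
The number $\nu$ is the infimum of the $c>0$ for which some nested
controller keeps $(e,f)$ in $c\X\times c\U$ at all times, for all
$\mb w_1,\dots,\mb w_L$.
\end{defn}

A layer may be nonlinear and time-varying, with unlimited memory and
preview. Only the sum of the layers has to satisfy constraints. The
sole restriction is that a layer does not see the other layers'
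disturbances. The single-tube controller, in contrast, is a state
feedback and receives no plans.

Assumption~\ref{ass:basic} gives $0<\eta<\infty$. We call $\nu/\eta$
the \emph{price of nesting}. Because of preview it can be less than
one, and we seek its largest value. Scaling $\X$ and $\U$ together
leaves it unchanged, so the usual requirement that $C\W$ lie in the
interior of $\X$ is no restriction.

In the scheme of \citet{BHT16}, $L=2$ and
\begin{equation}\label{eq:split}
\W_1=\bigoplus_j\alpha_j\V_j,\qquad
\W_2=\bigoplus_j(1-\alpha_j)\V_j .
\end{equation}
The $\V_j$ are the nonzero images of the neighbours' state and input
constraint sets under the coupling matrices, and $\alpha_j\in[0,1]$ is
the share of the corresponding set used for nominal planning. The
first layer is the ancillary MPC controller, supplied with correct
plans and required to serve all of them. The second is the law acting
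on the unplanned error.

\section{The price of nesting}\label{sec:price}

The answer will be the constant
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa=\min\Big\{\sum_l t_l:\ &\W_l\oplus\{z_l\}\subseteq t_l\W,\\[-1ex]
&t_l\ge0,\ \textstyle\sum_l z_l=0\Big\},
\end{split}
\end{equation}
which depends only on the summands. We first show that it is an upper
bound, and then construct plants that approach it.

\subsection{Scaled copies of one tube}

\begin{lem}\label{lem:copies}
Suppose that an RCI set for $(c\X,c\U,\W)$ contains the origin. Let
the C-sets $\V_l$ satisfy $\V_l\oplus\{z_l\}\subseteq t_l\W$, where
$t_l\ge0$ and $\sum_lz_l=0$. Then a nested controller for
$\V_1,\dots,\V_L$, using no preview, keeps $(e,f)$ in
$c(\sum_lt_l)(\X\times\U)$.
\end{lem}
\begin{pf}
If $t_l>0$, layer $l$ simulates a copy $e_l$ of~\eqref{eq:plant} under
the law $\mu$ and the disturbance $(w_l+z_l)/t_l\in\W$. It applies
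$t_l\mu(e_l)$. If $t_l=0$, then $w_l+z_l=0$ and the layer applies
nothing. By linearity $e=\sum_lt_le_l$, and the claim follows from
convexity of $\X$ and $\U$.\qed
\end{pf}

\begin{prop}\label{prop:kappa}
The constant $\kappa$ has the following properties.
\begin{enumerate}[(i)]
\item $1\le\kappa\le L$. Moreover, $\kappa=1$ if and only if every
$\W_l$ is homothetic to $\W$, that is, a translate of a nonnegative
multiple of $\W$.
\item If all $\W_l$ are symmetric, then
\[
\kappa=\sum_l\min\{t\ge0:\W_l\subseteq t\W\}\le\dim\W .
\]
\item For~\eqref{eq:split},
$\kappa\le1+\max_j\alpha_j-\min_j\alpha_j$, with equality if the spans
of the $\V_j$ are linearly independent.
\end{enumerate}
\end{prop}
\begin{pf}
For (i), the choice $t_l=1$, $z_l=0$ is feasible. The inclusions
in~\eqref{eq:kappa} are equivalent to
\begin{equation}\label{eq:support}
h_{\W_l}(y)+y^\top z_l\le t_lh_\W(y)\quad\text{for all }y.
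\end{equation}
Summing gives $h_\W\le\kappa h_\W$, so $\kappa\ge1$. If $\kappa=1$,
all of~\eqref{eq:support} are equalities at the optimum. Conversely,
if $\W_l\oplus\{z_l\}=t_l\W$ for all $l$, then summing and comparing
diameters gives $\sum_lt_l=1$, and hence $\sum_lz_l=0$.

For (ii), averaging~\eqref{eq:support} over $\pm y$ removes $z_l$. By
Auerbach's lemma, the span of $\W$ has a basis $b_i\in\W$ whose dual
basis $y_i$ satisfies $h_\W(y_i)=1$. Expanding in this basis gives
$\W_l\subseteq(\sum_ih_{\W_l}(y_i))\W$. These factors sum to
$\sum_ih_\W(y_i)=\dim\W$.

For (iii), take $t_1=\max_j\alpha_j$, $t_2=1-\min_j\alpha_j$ and
$z_l=0$. If the spans are independent, project any feasible inclusions
onto the span of $\V_j$ along the others. Comparing diameters gives
$t_1\ge\alpha_j$ and $t_2\ge1-\alpha_j$.\qed
\end{pf}

\subsection{Cyclic plants}

Our lower bounds use an integrator and a bank of oscillators that
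share one actuator. Let $\mc F$ be a shift-invariant space of real
functions on $\ZP$ that contains the constants. Let $\Pi$ be the
orthogonal projection onto $\mc F$, and let $(Sg)(s)=g(s+1)$. Choose
$\phi:\ZP\to\Reals^d$ with all coordinates in $\mc F$. The
\emph{cyclic plant} has state $e\in\mc F$, a scalar input, and
dynamics
\begin{equation}\label{eq:cyclic}
e^+=S\big(e+f\,\Pi1_{\{0\}}-P^{-1}\phi^\top w\big).
\end{equation}
It has $\dim\mc F$ states. It is controllable, because the shifts of
$\Pi1_{\{0\}}$ span $\mc F$.

Regard the inputs and disturbances in a block of $P$ steps as
functions on $\ZP$. Since $S^P=I$ and $S$ commutes with $\Pi$, the
block changes the state by
\begin{equation}\label{eq:block}
\Pi f-\phi*w,\quad
(\phi*w)(s)=\frac1P\sum_{k\in\ZP}\phi(s-k)^\top w(k).
\end{equation}
For $q\in\mc F$ and a C-set $\V$, define
\begin{equation}\label{eq:J}
J(q,\V)=\max_{w:\ZP\to\V}\av{q\,(\phi*w)}=\av{h_\V(\psi_q)},
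\end{equation}
where $\psi_q(k)=P^{-1}\sum_sq(s)\phi(s-k)$.

\begin{lem}\label{lem:cyclic}
Consider~\eqref{eq:cyclic}, and let $a,b\ge0$.
\begin{enumerate}[(i)]
\item Suppose that for every $w:\ZP\to\W$ there is $f:\ZP\to[-b,a]$
with $\Pi f=\phi*w$. Then, for every large enough cube $\X$, some RCI
set for $(\X,[-b,a],\W)$ contains the origin.
\item Suppose that a nested controller for C-sets $\V_1,\dots,\V_L$
keeps the state bounded and the input in $[-b,a]$. Then, for all
$q_l\in\mc F$ with $\av{(q_l)_+}=1$,
\begin{equation}\label{eq:lower}
\sum_lJ(q_l,\V_l)\le a+b\sum_l\av{(q_l)_-}.
\end{equation}
\end{enumerate}
\end{lem}
\begin{pf}
For (i), apply zero input in the first block. In each later block,
apply a solution $f$ for the disturbance $w$ of the preceding block.
By~\eqref{eq:block}, the state at the end of a block with disturbance
$w$ is $-\phi*w$. The set $\mc R$ of all states reached under this
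strategy is therefore bounded, and it contains $0$. For $e\in\mc R$,
choose a history that reaches $e$, and let $\mu(e)$ be the next input
of the strategy. This input does not depend on the next disturbance,
and every successor is again in $\mc R$.

For (ii), suppose that the total disturbance $w$ is $P$-periodic and
that $q\in\mc F$. Pair~\eqref{eq:block} with $q$ and sum over blocks.
Boundedness of the state gives
\begin{equation}\label{eq:moment}
M_T(qf)\to\av{q\,(\phi*w)}
\end{equation}
as $T\to\infty$ through multiples of $P$. In particular, the input
$f_0=\sum_l\pi_l(\mb0)$ satisfies $M_T(f_0)\to0$. Put
\[
m_l(k)=\sup_{\mb w_l}\big[\pi_l(\mb w_l)(k)-\pi_l(\mb0)(k)\big].
\]
The sequences $\mb w_l$ can be chosen independently, so
\begin{equation}\label{eq:peaks}
f_0(k)+\sum_lm_l(k)\le a\quad\text{for all }k.
\end{equation}
Fix $l$, and let $w$ attain $J(q_l,\V_l)$. For $\tau\in\ZP$, give
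layer $l$ the periodic sequence $S^\tau w$, and give the other layers
zero. The resulting input satisfies $-b\le f\le f_0+m_l$, whence
\[
(S^\tau q_l)f\le(S^\tau q_l)_+(f_0+m_l)+b\,(S^\tau q_l)_- .
\]
Apply $M_T$, use~\eqref{eq:moment}, and average over $\tau$. This
gives
\[
J(q_l,\V_l)\le M_T(f_0+m_l)+b\av{(q_l)_-}+o(1).
\]
Now sum over $l$, and use~\eqref{eq:peaks} and $M_T(f_0)\to0$.\qed
\end{pf}

\begin{rem}
For a fixed bound on the state, the same proof gives~\eqref{eq:lower}
up to $O(1/T)$ using only disturbances that vanish from time $T$
onwards. The bound therefore does not rely on plans that last for
ever.
\end{rem}

\subsection{Plants with prescribed margins}

The next result is the main construction. Several demands are placed
on one actuator. A single controller meets all of them at the cost of
the largest, whereas each layer of a nested controller pays separately
for its own largest demand. The demands are made to peak rarely and
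with coprime periods, so that coinciding peaks can be clipped and the
deficit spread thinly over time. A similar clip-and-correct idea is
used for peak reduction in multicarrier transmission~\citep{Tel00}.

\begin{prop}\label{prop:realize}
Let $\Phi_1,\dots,\Phi_K$ be random vectors in $\Reals^d$, each with
finitely many values, and with a common mean. Put
\[
G(\V)=\max_r\Ex\,h_\V(\Phi_r).
\]
For every C-set $\W\ne\{0\}$ and every $\varepsilon>0$, there is a
cyclic plant with the following properties.
\begin{enumerate}[(i)]
\item For $\U=[-G(-\W)-\varepsilon,\ G(\W)+\varepsilon]$ and every
large enough cube $\X$, some RCI set for $(\X,\U,\W)$ contains the
origin.
\item If a nested controller for C-sets
$\V_1,\dots,\V_L\subseteq\W$ keeps the state bounded and the input in
$[-b,a]$, then $a\ge\sum_lG(\V_l)-L\varepsilon$.
\end{enumerate}
\end{prop}
\begin{pf}
Let $\bar\phi$ be the common mean, $\delta=\varepsilon/(2K^2)$ and
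$R=\max_{w\in\W}\|w\|_2$. There are distinct primes $p_1,\dots,p_K$
and $p_r$-periodic sequences $\phi_r$ in $\Reals^d$ such that
\begin{enumerate}[(a)]
\item $\av{\phi_r}=\bar\phi$;
\item $|\av{h_\V(\phi_r)}-\Ex\,h_\V(\Phi_r)|\le\delta$ for every C-set
$\V$ in the ball of radius $R$;
\item the Fourier coefficients
$p_r^{-1}\sum_{s=0}^{p_r-1}\phi_r(s)e^{-2\pi\mathrm{i}js/p_r}$, for
$0<j<p_r$, have Euclidean norm at most $\delta/R$.
\end{enumerate}
To see this, fill one period with independent copies of $\Phi_r$, and
let $p_r\to\infty$. Each coefficient in (c) is an average of
independent, bounded, centred vectors, so its fourth moment is
$O(p_r^{-2})$, uniformly in $j$. A union bound shows that (c) holds
with probability tending to one. The frequencies of the values of
$\Phi_r$ converge in probability, and the functions $h_\V$ are
$R$-Lipschitz. Subtracting the small constant $\av{\phi_r}-\bar\phi$
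therefore gives (a) and (b), without affecting (c).

Let $P=\prod_rp_r$. Let $\mc F$ consist of all sums of functions with
periods $p_1,\dots,p_K$, and set
\[
\phi=\bar\phi+\sum_r(\phi_r-\bar\phi).
\]
Write $\Pi_r$ for averaging over each residue class modulo $p_r$. By
the Chinese remainder theorem, the residues of a uniform $s\in\ZP$ are
independent. Hence $\Pi_rg=\av g$ if $g$ has period $p_j$ with
$j\ne r$, and for every $g$,
\begin{equation}\label{eq:proj}
\Pi g=\sum_r\Pi_rg-(K-1)\av g.
\end{equation}

For (i), fix $w:\ZP\to\W$. Put $g=\phi*w$, $g_r=\phi_r*w$ and
$\tilde g_r=(\phi_r-\bar\phi)*w$. By (b), every $g_r$ takes values in
\[
I=[-G(-\W)-\delta,\ G(\W)+\delta].
\]
The function $\tilde g_r$ has period $p_r$. By (a), (c) and Parseval's
identity, $\av{\tilde g_r^2}\le\delta^2$, so
$\av{|\tilde g_r|}\le\delta$. Let $\bar g$ be $g$ clipped to $I$, and
let $\Delta=g-\bar g$. For \emph{every} $r$ we have, pointwise,
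\[
|\Delta|=\operatorname{dist}(g,I)\le|g-g_r|\le\sum_{j\ne r}|\tilde g_j|.
\]
It follows that $|\Pi_r\Delta|\le(K-1)\delta$ for every $r$, and also
that $|\av\Delta|\le(K-1)\delta$. By~\eqref{eq:proj},
$|\Pi\Delta|\le2K(K-1)\delta\le\varepsilon-\delta$. Thus
$f=\bar g+\Pi\Delta$ takes values in $\U$ and satisfies
$\Pi f=\Pi g=g$. Lemma~\ref{lem:cyclic}(i) applies.

For (ii), let $r$ attain the maximum in $G(\V_l)$. Let $q_l$ equal
$p_r$ on the multiples of $p_r$ and zero elsewhere. Then $q_l\ge0$,
$\av{q_l}=1$ and $\psi_{q_l}(k)=(\Pi_r\phi)(-k)=\phi_r(-k)$.
By~\eqref{eq:J} and (b), $J(q_l,\V_l)\ge G(\V_l)-\delta$.
Lemma~\ref{lem:cyclic}(ii) completes the proof.\qed
\end{pf}

\subsection{The worst case}

It remains to choose the demands, which is done by duality.

\begin{thm}[Price of nesting]\label{thm:main}
Fix C-sets $\W_1,\dots,\W_L$ with $\W\ne\{0\}$. Over all plants that
satisfy Assumption~\ref{ass:basic},
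\[
\sup\ \nu/\eta=\kappa .
\]
The supremum is the same over single-input plants in which $\X$ is a
cube. If $\W$ is symmetric, $\U$ may also be required to be symmetric.
\end{thm}
\begin{pf}
Lemma~\ref{lem:copies} gives $\nu\le\kappa\eta$.

Let $0<\kappa'<\kappa$. For a finite set $Y\subset\Reals^d$ containing
all $\pm\mb e_j$, relax~\eqref{eq:kappa} by
imposing~\eqref{eq:support} only for $y\in Y$. The feasible points of
this linear program with $\sum_lt_l\le\kappa'$ form a compact set. As
$Y$ grows these sets decrease, and their intersection is empty. Hence
for some $Y$ the program has value greater than $\kappa'$.

Linear programming duality gives multipliers $\lambda_l(y)\ge0$ and a
vector $\bar\phi$ such that
\begin{gather*}
\sum_{y\in Y}\lambda_l(y)h_\W(y)\le1,\quad
\sum_{y\in Y}\lambda_l(y)y=\bar\phi\quad\text{for all }l,\\
\sum_l\sum_{y\in Y}\lambda_l(y)h_{\W_l}(y)>\kappa'.
\end{gather*}
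Let $\Phi_l=|Y|\lambda_l(y)y$, with $y$ uniform on $Y$. These vectors
have common mean $\bar\phi$. They give $G(\W)\le1$ and
$\sum_lG(\W_l)>\kappa'$.

Take the plant, $\X$ and $\U$ of Proposition~\ref{prop:realize}, with
$\varepsilon<\kappa'/L$. Part (i) gives $\eta\le1$, and part (ii)
gives $(1+\varepsilon)\nu\ge\kappa'-L\varepsilon$. In particular
$\nu>0$, so $C\W\ne\{0\}$. Let $\varepsilon\to0$ and
$\kappa'\to\kappa$. Finally, if $\W=-\W$, then $\U$ is symmetric.\qed
\end{pf}

By Proposition~\ref{prop:kappa}, nesting is free for every plant
exactly when the summands are homothetic. For~\eqref{eq:split} with
independent coupling directions, this means that all $\alpha_j$ are
equal. At the other extreme, a two-layer scheme with perfect plans can
need almost twice the margin of a tube controller that does not
communicate at all.

\section{Dependence on the state dimension}\label{sec:dim}

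The plants above have many states. We now show that high prices also
occur for small plants, when the input limits may be asymmetric. Part
(ii) below uses a discrete form of the classical Riesz
product~\citep{Kat04}.

\begin{thm}\label{thm:dim}
Under Assumption~\ref{ass:basic}, the following hold.
\begin{enumerate}[(i)]
\item Over all plants with $n$ states and any number of inputs, and
all choices of $L$ symmetric summands, $\sup\nu/\eta=\min\{n,L\}$.
\item For any given $L$ symmetric summands, the supremum of $\nu/\eta$
over single-input plants with $2L+1$ states is $\kappa$.
\item Over all single-input plants with three states, and all choices
of $L$ summands, $\sup\nu/\eta=L$.
\end{enumerate}
\end{thm}
\begin{pf}
For (i), apply Lemma~\ref{lem:copies} and
Proposition~\ref{prop:kappa} to the sets $C\W_l\subset\Reals^n$. This
gives $\nu/\eta\le N$, where $N=\min\{n,L\}$.

For the converse, let $A=C=I_n$, and let the columns of $B$ be the
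$2^n$ vectors with entries $\pm1$. Let $\W_l=[-1,1]\mb e_l$ for
$l\le N$, and let any further summands be $\{0\}$. For $\delta>0$,
take
\[
\X=[-1,1]^n,\qquad
\U=\{f: f\ge-\delta\mb1,\ \mb1^\top f\le1\}.
\]
Every $e\in\X$ has a probability vector $f$ with $Bf=-e$, so
$\eta\le1$. Consider a nested controller with margin $c$. Let $d_l$ be
half the difference between the responses of layer $l$ to the constant
sequences $\mb e_l$ and $-\mb e_l$. There is a sequence $\bar f$ such
that $\bar f+\sum_{l\le N}\sigma_ld_l\in c\U$ at all times, for all
signs $\sigma_l$. Hence $\mb1^\top\bar f\le c$ and, coordinate by
coordinate, $\sum_l|d_l|\le\bar f+c\delta\mb1$. Therefore
\[
\sum_{l\le N}\|d_l(k)\|_1\le c(1+2^n\delta).
\]
Changing $\sigma_l$ changes $e(T)$ by
$\pm2\sum_{k<T}(Bd_l(k)+\mb e_l)$, which must remain bounded. Since
$\|Bd_l\|_\infty\le\|d_l\|_1$, we obtain
$\liminf_TM_T(\|d_l\|_1)\ge1$. Thus $N\le c(1+2^n\delta)$, and we let
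$\delta\to0$.

In (ii) and (iii) the upper bounds are already known. For (ii), let
$t_l$ be the least $t$ with $\W_l\subseteq t\W$. Choose $y_l$ with
$h_\W(y_l)=1$ and $h_{\W_l}(y_l)=t_l$. Take odd primes
$p_1<\dots<p_L$ with product $P$, and put $c_l(s)=\cos(2\pi s/p_l)$.
Let $\mc F$ be spanned by $1$ and the shifts of the $c_l$, so that
$\dim\mc F=2L+1$. Set
\[
\phi=\sum_l\frac{2c_l}{\av{|c_l|}}\,y_l,\qquad
a=\frac1{\cos^2(\pi/p_1)},
\]
and $\U=[-aP,a]$.

For $w:\ZP\to\W$ we have $\phi*w=\sum_lg_l$, where $g_l$ is a sinusoid
of frequency $2\pi/p_l$ with $|g_l|\le2$ on the integers. Its
amplitude is thus at most $2/\cos(\pi/p_l)$, and that of $g_l/a$ is at
most $2\cos(\pi/p_l)$. Now $\Pi$ maps $p_l$ times the indicator of the
class of $\tau$ modulo $p_l$ to $1+2c_l(\cdot-\tau)$. These $p_l$
images are the vertices of a regular polygon of inradius
$2\cos(\pi/p_l)$. So there is a $p_l$-periodic function $\rho_l$, with
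values in $[0,p_l]$ and mean one, such that $\Pi\rho_l=1-g_l/a$. Put
\[
f=a\Big(1-\prod_l\rho_l\Big).
\]
This function takes values in $\U$, and independence of the residues
gives $\Pi f=\sum_lg_l$. Hence $\eta\le1$ for a large cube $\X$.

On the other hand, $q_l=1+c_l$ is nonnegative and has mean one, and
$\psi_{q_l}=c_ly_l/\av{|c_l|}$. By symmetry, $J(q_l,\W_l)=t_l$.
Lemma~\ref{lem:cyclic}(ii) gives $a\nu\ge\sum_lt_l=\kappa$. Let
$p_1\to\infty$.

For (iii), let $\mc F$ be spanned by $1$, $\cos(2\pi s/P)$ and
$\sin(2\pi s/P)$, and let $\phi$ have these three coordinates. We
identify $w\in\Reals^3$ with $\phi^\top w\in\mc F$. For
$0<\theta\le1/4$, let $I(\theta)$ be the arc $|s|\le\theta P$. As
$P\to\infty$, the Gram matrix $\av{1_{I(\theta)}\phi\phi^\top}$ has a
positive definite limit. So there is a constant $\Gamma(\theta)$ such
that, for all large $P$, each $v\in\mc F$ equals $\Pi g$ for some $g$
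supported on $I(\theta)$ with
$\|g\|_\infty\le\Gamma(\theta)\|v\|_\infty$.

Fix $\varepsilon\in(0,1)$. Choose $\theta_1,\dots,\theta_L$ in turn so
that $9L\Gamma(\theta_l)\theta_j\le\varepsilon$ for $j>l$, and then
take $P$ large. Put $I_l=I(\theta_l)$ and $v_l=\Pi1_{I_l}$, so that
$\|v_l\|_\infty\le3\av{1_{I_l}}\le9\theta_l$. Let $\W_l$ be the convex
hull of $0$ and the shifts of $v_l$.

The set $\mc Z=\{\Pi f:0\le f\le1+\varepsilon\}$ is convex and
shift-invariant, and contains $0$. We claim that it contains $\W$. It
suffices to consider a sum of shifts of distinct $v_j$. Let $l$ be the
least index present. After a shift, the sum is $v_l+v$ with
$\Gamma(\theta_l)\|v\|_\infty\le\varepsilon$. It therefore equals
$\Pi(1_{I_l}+g)$, where $g$ is supported on $I_l$ and
$|g|\le\varepsilon$. This proves the claim. Every $\phi*w$ is an
average of shifts of elements of $\W$, and so lies in $\mc Z$. Thus
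$\eta\le1$ for $\U=[-\delta,1+\varepsilon]$, any $\delta>0$, and a
large cube $\X$.

Let $q_l$ be the positive multiple of
$\cos(2\pi s/P)-\cos(2\pi\theta_l)$ with $\av{(q_l)_+}=1$. The
disturbance $w(k)=S^kv_l$ gives $\phi*w=v_l$, so
$J(q_l,\W_l)\ge\av{q_l1_{I_l}}=1$. By~\eqref{eq:lower},
\[
L\le\nu\Big(1+\varepsilon+\delta\sum_l\av{(q_l)_-}\Big).
\]
Let $\delta\to0$ and then $\varepsilon\to0$.\qed
\end{pf}

\section{Scaling constants in a network}\label{sec:net}

In a network, the margin used by one subsystem becomes an unplanned
disturbance for others, so the price can be paid repeatedly. Consider
the subsystems
\[
x_i^+=A_{ii}x_i+B_{ii}u_i+\sum_{j\in\mc N_i}(A_{ij}x_j+B_{ij}u_j),
\]
for $i=1,\dots,M$, with $(A_{ii},B_{ii})$ controllable and with PC-sets
$\X_i$ and $\U_i$ as constraints. Write $\Y_i=\X_i\times\U_i$,
$C_{ij}=[A_{ij}\ B_{ij}]$ and $\W_i=\bigoplus_{j\in\mc N_i}C_{ij}\Y_j$.
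In this section the subscript $i$ labels subsystems. Fix the neighbour
sets $\mc N_i$ and numbers $\eta_i\in(0,1)$.

\begin{assum}\label{ass:net}
For each $i$, some RCI set for $(\eta_i\X_i,\eta_i\U_i,\W_i)$ contains
the origin.
\end{assum}

With single tubes, the nominal controller of subsystem $i$ may then use
$\alpha_i\Y_i$ with $\alpha_i=1-\eta_i$. The corresponding notion for
nested control is as follows.

\begin{defn}
A vector $\alpha\in[0,1]^M$ is \emph{admissible} for a network if
there are C-sets $\mc E_i\subseteq(1-\alpha_i)\Y_i$ such that, for each
$i$, some nested controller for the two sets
\[
\bar\W_i=\bigoplus_{j\in\mc N_i}\alpha_jC_{ij}\Y_j,\qquad
\hat\W_i=\bigoplus_{j\in\mc N_i}C_{ij}\mc E_j
\]
keeps $(e_i,f_i)$ in $\mc E_i$.
\end{defn}

\citet{BHT16} bound the errors by scaled constraint sets. Allowing any
$\mc E_i$ can only help the nested scheme.

\begin{thm}\label{thm:net}
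A vector $\alpha$ is admissible for every network with the given
neighbour sets that satisfies Assumption~\ref{ass:net} if and only if
there are $\beta_i$ and $\xi_i$ such that, for all $i$,
\begin{equation}\label{eq:design}
\begin{gathered}
\beta_i\ge\eta_i\max_{j\in\mc N_i}\alpha_j,\qquad
\xi_i\ge\eta_i\max_{j\in\mc N_i}(\beta_j+\xi_j),\\
\alpha_i+\beta_i+\xi_i\le1 .
\end{gathered}
\end{equation}
Here an empty maximum is zero. The condition remains necessary for
networks of single-input subsystems with symmetric box constraints.
\end{thm}
\begin{pf}
For sufficiency, take $\mc E_i=(\beta_i+\xi_i)\Y_i$. Apply
Lemma~\ref{lem:copies} with $c=\eta_i$, $z_1=z_2=0$, and $t_1,t_2$
equal to the two maxima in~\eqref{eq:design}.

For necessity, let $0<\varepsilon<\min_i\eta_i/2$. We construct a
network with $\U_i=[-1,1]$ and $A_{ij}=0$ for $j\ne i$. A subsystem
without neighbours is an integrator with $\X_i=[-1,1]$. For any other
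$i$, apply Proposition~\ref{prop:realize} to the disturbance
$(u_j)_{j\in\mc N_i}\in[-1,1]^{\mc N_i}$, with
$\Phi_j=\pm(\eta_i-\varepsilon)\mb e_j$ and equally likely signs. Let
the $B_{ij}$ be the columns of the resulting disturbance matrix. They
are nonzero, by part (ii) applied to the single set $[-1,1]\mb e_j$.
By part (i), Assumption~\ref{ass:net} holds for large cubes $\X_i$.

Suppose that $\alpha$ is admissible for this network. Let $[-b_i,a_i]$
be the projection of $\mc E_i$ onto the input, and put
$\gamma_i=(a_i+b_i)/2\in[0,1-\alpha_i]$. Subsystem $i$ has a nested
controller for the boxes $\prod_j[-\alpha_j,\alpha_j]$ and
$\prod_j[-b_j,a_j]$. The value of $G$ on a box is $\eta_i-\varepsilon$
times its largest half-width, so part (ii) bounds $a_i$ from below.
The reflected layers $\mb w\mapsto-\pi_l(-\mb w)$ serve the reflected
boxes, and give the same bound for $b_i$. Hence
\begin{equation}\label{eq:gamma}
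\gamma_i\ge(\eta_i-\varepsilon)
\Big(\max_{j\in\mc N_i}\alpha_j+\max_{j\in\mc N_i}\gamma_j\Big)
-2\varepsilon .
\end{equation}
Let $\varepsilon\to0$ along a sequence for which $\gamma$ converges.
For the limit, $\beta_i=\eta_i\max_{j\in\mc N_i}\alpha_j$ and
$\xi_i=\gamma_i-\beta_i$ satisfy~\eqref{eq:design}.\qed
\end{pf}

Conditions~\eqref{eq:design} are a system of linear inequalities, so
the constants can be selected by linear programming. With
$\bar\eta=\max_i\eta_i$, one solution is always
$(\alpha_i,\beta_i,\xi_i)=(1-\bar\eta,\ \bar\eta-\bar\eta^2,\
\bar\eta^2)$. This imposes the largest margin in the network on every
subsystem. The next result shows that severe tightening can indeed be
forced on a subsystem that has no disturbance of its own.

\begin{cor}
For every $\delta>0$ there is a network of three single-input
subsystems, with symmetric box constraints, in which single tubes
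allow $\alpha_1,\alpha_2>0$ and $\alpha_3=1$, whereas every admissible
$\alpha$ has $\alpha_3\le\delta$.
\end{cor}
\begin{pf}
Use the network constructed above, with $\mc N_1=\{2,3\}$,
$\mc N_2=\{1,3\}$, $\mc N_3=\emptyset$ and all $\eta_i=\bar\eta$.
Subsystem 3 needs no tube, so single tubes allow
$\alpha=(1-\bar\eta,1-\bar\eta,1)$. For an admissible $\alpha$, put
$\gamma=\min\{\gamma_1,\gamma_2\}\le1$. Then~\eqref{eq:gamma} gives
$\gamma\ge(\bar\eta-\varepsilon)(\alpha_3+\gamma)-2\varepsilon$, so
\[
\alpha_3\le\frac{1-\bar\eta+3\varepsilon}{\bar\eta-\varepsilon}.
\]
Take $\bar\eta$ close to one and $\varepsilon$ small.\qed
\end{pf}

\section{Illustrative example}\label{sec:example}

Consider an integrator and an oscillator, disturbed by the inputs
$u_1,u_2\in[-1,1]$ of two neighbours:
\[
e^+=\begin{bmatrix}1&0&0\\0&0&-1\\0&1&0\end{bmatrix}e
+\begin{bmatrix}1\\1\\0\end{bmatrix}f
+\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix}
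\begin{bmatrix}u_1\\u_2\end{bmatrix}.
\]
Let $\U=[-1,1]$, let $\X$ be a large cube, and split the disturbance
as in~\eqref{eq:split}. We show that
\begin{equation}\label{eq:example}
\eta=2,\qquad \nu=2+|\alpha_1-\alpha_2| .
\end{equation}

Here $A^4=I$. Four inputs $f_0,\dots,f_3$ cancel a block of four
disturbances exactly when their mean is $m$, $f_0-f_2=2x$ and
$f_1-f_3=2y$. Here $-m$ is the mean of $u_1$,
$x-y=u_2(2)-u_2(0)$ and $x+y=u_2(3)-u_2(1)$. If $|u_j|\le s_j$, these
numbers range over $|m|\le s_1$ and $|x|+|y|\le2s_2$. The solutions
are
\[
(m+\zeta+x,\ m-\zeta+y,\ m+\zeta-x,\ m-\zeta-y),
\]
with $\zeta$ free. Their least peak is
$\max\{|x|,|y|,|m|+(|x|+|y|)/2\}$. The block strategy of
Lemma~\ref{lem:cyclic} therefore needs inputs no larger than
\[
G(s)=\max\{2s_2,\ s_1+s_2\}.
\]

No layer does better on average. Let $\omega(k)$ be half the range of
its possible outputs at time $k$. Let $d$ be half the difference
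between its responses to a $4$-periodic disturbance with $m=s_1$ and
$x=2s_2$, and to the negative of that disturbance. Then
$|d|\le\omega$. Boundedness of the state forces $M_T(qd)\to2s_2$ for
$q=(2,0,-2,0)$, and $M_T(qd)\to s_1+s_2$ for $q=(2,1,0,1)$. In both
cases $\av{|q|}=1$. Shifting $q$ and the disturbance together, and
averaging over the four shifts, gives $\liminf_TM_T(\omega)\ge G(s)$.

The half-ranges of the layers add, and an RCI law is a nested
controller with one layer. Thus $\eta=G(1,1)$ and
$\nu=G(\alpha_1,\alpha_2)+G(1-\alpha_1,1-\alpha_2)$, which
is~\eqref{eq:example}. With three states, one input and symmetric
constraints, nesting increases the margin by up to $50\%$.

\section{Conclusions}

Optimal tubes do not in general split along Minkowski summands. The
worst-case cost of splitting them is the geometric constant $\kappa$,
and neither nonlinearity nor preview reduces it. For nested
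distributed MPC, the cost vanishes when the neighbours of a subsystem
use equal scalings, and the inequalities~\eqref{eq:design} describe
exactly the scalings that local tube margins guarantee.

These are worst-case statements about margins. For a particular plant,
shared plans may still reduce the margin or improve the closed-loop
cost. The lower bounds of Theorem~\ref{thm:dim} use asymmetric input
limits. When all sets are symmetric, Theorem~\ref{thm:main} still
gives the exact worst case, but the number of states needed to
approach it is left open.

\end{document}
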